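\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\half}[1]{\left\lfloor |#1|/2 \right\rfloor}

\title{Tight Probe Bounds for Approximate Matching via Layerwise Unbiased Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local computation algorithms for a $(1-\epsilon)$-approximate maximum matching in graphs of maximum degree $\Delta$. Yoshida, Yamamoto and Ito (2009) gave an algorithm that makes $(\Delta/\epsilon)^{O(1/\epsilon^2)}$ probes, and Behnezhad, Roghani and Rubinstein (2023) proved that $\Delta^{\Omega(1/\epsilon)}$ probes are necessary. We close the gap in the exponent of $\Delta$, by giving algorithms that make
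\[
\Delta^{O(1/\epsilon)}\text{ probes in bipartite graphs, and }\;2^{\poly(1/\epsilon)}\,\Delta^{O(1/\epsilon)}\text{ probes in general graphs.}
\]
These bounds hold for every query and do not depend on the number of vertices $n$. They also hold for estimating the size of a maximum matching to within $\epsilon n$.

Our technique comes from the approximate description length method, which Daniely and Granot introduced to prove generalization bounds for neural networks. We express a near-optimal fractional matching as the output of a smooth network of depth $O(\log(\Delta)/\epsilon)$. We then construct unbiased estimators of its neurons, one layer at a time. Each layer multiplies the expected number of probes by a universal constant, rather than by $\Delta$.
\end{abstract}

\tableofcontents

\section{Introduction}

Consider a very large graph $G$ of maximum degree $\Delta$, which we can access only by probing its adjacency lists. We are handed an edge and asked whether it belongs to ``the matching''. We may choose the matching, but all our answers must agree with a single matching $M$ that satisfies
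\[
\E|M|\ge(1-\epsilon)\mu(G),
\]
where $\mu(G)$ is the size of a maximum matching. A procedure of this kind is a {\em local computation algorithm} (LCA)~\cite{RTVX,ARVX}. Running it around a few random vertices estimates $\mu(G)$ to within $O(\epsilon n)$, which is one of the basic tasks of sublinear-time computation.

How many probes does an answer take? Nguyen and Onak~\cite{NO} showed that $2^{\Delta^{O(1/\epsilon)}}$ probes suffice, regardless of $n$. Yoshida, Yamamoto and Ito~\cite{YYI} reduced this to $\Delta^{O(1/\epsilon^2)}(1/\epsilon)^{O(1/\epsilon)}$ for an average query, and Levi, Rubinfeld and Yodpinyanee~\cite{LRY} derived a worst-case version. The hope for $\poly(\Delta/\epsilon)$ probes was ended by Behnezhad, Roghani and Rubinstein~\cite{BRR}. They proved a lower bound of $\Delta^{\Omega(1/\epsilon)}$, which holds already for bipartite graphs and for estimating $\mu(G)$. To the best of our knowledge, the correct exponent has remained open between $1/\epsilon$ and $1/\epsilon^2$, even in this special case.

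We show that the exponent is $\Theta(1/\epsilon)$. For bipartite graphs we give an LCA with $\Delta^{O(1/\epsilon)}$ probes, for all $\Delta\ge2$ and all $\epsilon$ (Theorem~\ref{thm:bip}). For general graphs we obtain the same bound up to a factor $2^{\poly(1/\epsilon)}$ that does not depend on $\Delta$ (Theorem~\ref{thm:gen}).

Where can the saving come from? The algorithm of~\cite{YYI} has $1/\epsilon$ phases of augmenting paths, and each phase multiplies the cost by $\Delta^{O(1/\epsilon)}$. Continuous optimization suggests a different route, since primal-dual methods find a near-optimal fractional matching in $\tilde O(1/\epsilon)$ local iterations~\cite{Sherman,AJJST}. We will use such a method with $T=O(\log(\Delta)/\epsilon)$ iterations, and view it as a network of depth $T$ whose neurons sit on the vertices and edges of $G$. The difficulty is to evaluate one neuron. Doing so exactly, as in the reduction of Parnas and Ron~\cite{PR}, costs $\Delta^{O(T)}$. Sampling a few inputs of each neuron is cheaper, but a non-linear function of a sample is biased. If we control the bias with $\poly(T)$ samples per neuron, the total cost is $T^{O(T)}$, which is not even polynomial in $\Delta$. We can afford only a {\em universal constant} per layer.

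Daniely and Granot~\cite{DG19,DG24} met a similar obstacle when bounding the sample complexity of neural networks. Their approximate description length (ADL) method never tries to approximate a layer accurately. It maintains a noisy but exactly unbiased estimator, and counts the expected number of bits that describe it. To pass through an activation, it expands the activation in a series, estimates the terms from independent copies, and includes the expensive terms only rarely. We follow this plan, counting probes instead of bits, and obtain estimators of cost $\Delta\cdot2^{O(T)}=\Delta^{O(1/\epsilon)}$.

Three things are needed to make the plan work. The first is a network of the right depth whose activations are smooth and whose vertex loads are bounded, in both cases with universal constants. The second is a way to estimate a sum of $\Delta$ neurons at constant overhead, although a few unknown summands may dominate it. The third, for general graphs, is a way to enforce the odd-set constraints. These are expensive to handle, so we update their prices in only $\poly(1/\epsilon)$ of the layers.

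Several ingredients have earlier sources. Kapralov, Mitrovi\'c, Norouzi-Fard and Tardos~\cite{KMNT} simulate $O(\log\Delta)$ peeling rounds with constant overhead per round, and obtain a constant-factor approximation. Our treatment of large sums shares their idea of discarding most neighbors by cheap tests from early rounds. Ghaffari~\cite{Ghaffari} achieves a comparable saving for maximal independent sets. Our network is a variant of the Chambolle--Pock iteration~\cite{CP}. The version of the activation lemma that we need belongs to the theory of Bernoulli factories~\cite{NP,HNP}, and recursive unbiased estimation is also used for nested expectations~\cite{SW}. Multiplicative prices on small odd sets appear in the work of Ahn and Guha~\cite{AG}.

\section{Preliminaries}

\subsection{Notation}
Throughout, $G=(V,E)$ has maximum degree at most $\Delta\ge2$, and $\mu=\mu(G)$. We write $a\lesssim b$, or $a=O(b)$, if $a\le Cb$ for a universal constant $C$, and $a_+=\max(a,0)$. We assume that $k=1/\epsilon$ is an integer larger than a universal constant, and prove approximation ratios of the form $1-O(\epsilon)$. The stated results follow by rescaling $\epsilon$.

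For a non-negative vector $x$ on $E$, a vertex $v$ and a set $B\subset V$, let
\[
|x|=\sum_{e\in E}x_e,\qquad \deg_v(x)=\sum_{e\in E:\,v\in e}x_e,\qquad x(B)=\sum_{e\in E:\,e\subset B}x_e .
\]
The {\em overload} and the {\em value} of $x$ are
\[
\ov(x)=\sum_{v\in V}(\deg_v(x)-1)_+\qquad\text{and}\qquad \val(x)=|x|-\ov(x).
\]
We identify a multigraph with its vector of edge multiplicities.

\subsection{Local Computation Algorithms}
A {\em probe} $(v,i)$ returns the $i$'th neighbor of $v$, or reports that there is none. We count only probes. Other computation, including arithmetic with real numbers, is free.

\begin{definition}
An {\em LCA for matching} receives an edge of $G$, probes $G$, reads a random tape, and answers yes or no. All queries share the tape and nothing else. For every tape, the edges with answer yes must form a matching $M$. The LCA is {\em $(1-\epsilon)$-approximate} if $\E|M|\ge(1-\epsilon)\mu$. Its {\em probe complexity} is the maximal number of probes over all graphs, tapes and queries.
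\end{definition}

Since $|M|\le\mu$, Markov's inequality gives $|M|\ge(1-100\epsilon)\mu$ with probability at least $0.99$. We think of the tape as a collection of independent portions, addressed by labels. We will apply the following known result to graphs of degree $\poly(1/\epsilon)$.

\begin{lemma}[\cite{YYI}, see also \cite{LRY}]\label{lem:yyi}
Graphs of maximum degree $d$ have a $(1-\epsilon)$-approximate LCA for matching with probe complexity $(d/\epsilon)^{O(1/\epsilon^2)}$.
\end{lemma}

The bound of~\cite{YYI} is on the average over the tape and the queried edge. To get the form above, answer no when the number of probes exceeds $2d/\epsilon$ times that bound. In expectation this discards at most $\epsilon|E|/(2d)\le\epsilon\mu$ edges.

\subsection{Basic Facts}
\begin{lemma}[Tutte--Berge, see \cite{LP}]\label{lem:tb}
Every graph $H$ has a vertex set $U$ such that $\mu(H)=|U|+\sum_B\half{B}$, where $B$ ranges over the connected components of $H-U$.
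\end{lemma}

For a non-negative vector $a$ and a positive vector $b$ let $\KL(a\|b)=\sum_i\left(a_i\ln\frac{a_i}{b_i}-a_i+b_i\right)$.

\begin{lemma}\label{lem:kl}
For non-negative $a$ and positive $b,c$,
\[
\inner{\ln c-\ln b,\,a-c}=\KL(a\|b)-\KL(a\|c)-\KL(c\|b)\quad\text{and}\quad \sum_i\frac{(c_i-b_i)^2}{c_i+b_i}\le2\KL(c\|b).
\]
\end{lemma}
\begin{proof}
The identity follows by expanding the right-hand side. The inequality is Taylor's theorem for $s\ln s$, whose second derivative between $b_i$ and $c_i$ is at least $1/(b_i+c_i)$.
\end{proof}

\begin{lemma}[Mecke's formula]\label{lem:mecke}
Let $P$ be a multiset consisting of a $\mathrm{Poisson}(\lambda)$ number of i.i.d. points, and let $\xi$ be one more independent point. For every non-negative $f$,
\[
\E\sum_{p\in P}f(p,P)=\lambda\,\E f(\xi,P\cup\{\xi\}).
\]
\end{lemma}
\begin{proof}
Condition on $|P|=j$, use symmetry, and note that $j\Pr(|P|=j)=\lambda\Pr(|P|=j-1)$.
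\end{proof}

\section{Estimation Cost}

In this section we set up the analogue of approximate description length for probes. The estimators of~\cite{DG19} have bounded variance. Ours have bounded range, as we will use some of them as probabilities.

\begin{definition}
Let $z$ be a real number determined by $G$, and let $I$ be a compact interval. An {\em $I$-estimator} of $z$ is a randomized procedure that probes $G$ and returns $X\in I$ with $\E X=z$. The {\em cost} of a randomized procedure is its expected number of probes.
\end{definition}

Different calls to an estimator always use independent randomness.

\subsection{Linear Operations}
\begin{lemma}\label{lem:lin}
Suppose that $z_i$ has an $I_i$-estimator of cost $c_i$, for $i=1,\ldots,r$. For any reals $a_0,\ldots,a_r$, the number $a_0+\sum_ia_iz_i$ has an $\left(a_0+\sum_ia_iI_i\right)$-estimator of cost $\sum_ic_i$.
\end{lemma}
\begin{proof}
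Call each estimator once and combine the outputs.
\end{proof}

We will use this only for $r\le3$. Sums over all the edges at a vertex are treated in Section~\ref{sec:cost}.

\subsection{Non-Linear Operations}
In~\cite{DG19} an analytic activation is estimated by randomly selecting terms of its Taylor series. One of our activations is not analytic, so we select terms from a different series. The lemma can also be deduced from~\cite{HNP}. We include a short proof, based on the same correction to the Bernstein polynomials.

\begin{lemma}\label{lem:nonlin}
Let $\rho:I\to\reals$ have three continuous derivatives and let $\theta>0$. There is a constant $C=C(\rho,I,\theta)$ such that if $z$ has an $I$-estimator of cost $c$, then $\rho(z)$ has a $[\min\rho-\theta,\max\rho+\theta]$-estimator of cost at most $Cc$.
\end{lemma}
\begin{proof}
After an affine change of variable we may assume $I=[0,1]$. Replacing an output $X$ by a bit that equals $1$ with probability $X$, we obtain independent bits of mean $z$, each at cost $c$. Let $A_m$ be the average of the first $m$ bits, and define
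\[
\psi(s)=\tfrac12s(1-s)\rho''(s),\qquad Z_m=\rho(A_m)-\frac{\psi(A_m)}{m},\qquad D_m=Z_{2m}-\E[Z_m\mid A_{2m}].
\]
Given $A_{2m}=s$, the first $m$ bits are a sample without replacement from $2m$ bits of average $s$. Hence $D_m$ can be computed from $A_{2m}$ without knowing $z$. Under the same conditioning, $A_m-s$ has mean $0$ and variance $\frac{s(1-s)}{2m-1}$. Its third absolute moment is $O(m^{-3/2})$, by Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}. Taylor's theorem and the fact that $\psi$ is Lipschitz now give
\[
\E[Z_m\mid A_{2m}=s]=\rho(s)+\frac{\psi(s)}{2m-1}-\frac{\psi(s)}{m}+O_\rho(m^{-3/2})=\rho(s)-\frac{\psi(s)}{2m}+O_\rho(m^{-3/2}).
\]
So there is $K=K(\rho)>0$ such that $|D_m|\le Km^{-3/2}$ always.

Let $m$ range over $m_0,2m_0,4m_0,\ldots$ and put $p_m=2Km^{-3/2}/\theta$. Take $m_0$ large enough that $\sum_mp_m\le1$ and $\|\psi\|_\infty/m_0\le\theta/2$. The estimator selects at most one index, selecting $m$ with probability $p_m$. It returns $Z_{m_0}+D_m/p_m$ if $m$ was selected, and $Z_{m_0}$ if no index was. The output is within $\theta$ of $\rho(A_{m_0})$, and its mean is
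\[
\E Z_{m_0}+\sum_m(\E Z_{2m}-\E Z_m)=\lim_{m\to\infty}\E Z_m=\rho(z).
\]
The number of bits is chosen in advance, and its expectation is at most $m_0+\sum_m2mp_m<\infty$.
\end{proof}

\begin{lemma}\label{lem:poisson}
There is a universal interval $I_0$ with the following property. If $\lambda\in[0,8]$ and a procedure of cost $c$ returns a $\mathrm{Poisson}(\lambda)$ variable, then $\lambda$ has an $I_0$-estimator of cost $O(c)$.
\end{lemma}
\begin{proof}
The indicator that the variable is $0$ is a $[0,1]$-estimator of $e^{-\lambda}$. Apply Lemma~\ref{lem:nonlin} to a fixed smooth function on $[0,1]$ that agrees with $-\ln$ on $[e^{-8},1]$.
\end{proof}

\section{A Network for Fractional Matchings}

Add to each vertex $v$ a {\em loop} $\{v\}$, which stands for leaving $v$ unmatched, and let $F$ be the set of edges and loops. For $x\in\reals^F$ and $y\in\reals^V$ write
\[
\ell_v(x)=\sum_{f\in F:\,v\in f}x_f\qquad\text{and}\qquad y(f)=\sum_{v\in f}y_v .
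\]
We call $\ell_v(x)$ the {\em load} of $v$. The quantities $|x|$, $\deg_v(x)$, $x(B)$, $\ov(x)$ and $\val(x)$ ignore the loops. Fix a maximum matching, and let $x^*\in\{0,1\}^F$ indicate its edges together with the loops at the unmatched vertices. Then $\ell_v(x^*)=1$ for all $v$.

Fix once and for all a smooth activation $\phi:\reals\to[-1,2]$ such that $0\le\phi'\le1$, $\phi(z)=z$ on $[0,1]$, and $\phi(z)=2$ for $z\ge3$. We have $1\le\phi(z)\le z$ for $z\ge1$, and $z\le\phi(z)\le0$ for $z\le0$. Therefore
\begin{equation}\label{eq:phi}
(z-\phi(z))(u-\phi(z))\le0\qquad\text{for all }z\in\reals,\ u\in[0,1].
\end{equation}

The network is specified by {\em weights} $w^1,w^2,\ldots\in\reals^F$ that are at most $1$ on edges and equal $0$ on loops. For bipartite graphs all edge weights will be $1$. Start with $y^0=0$, and let $x^{-1}=x^0$ equal $1/\Delta$ on edges and $1$ on loops. With $\eta=1/32$, layer $t\ge1$ is
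\begin{align*}
y^t_v&=\phi\left(y_v^{t-1}+2\ell_v(x^{t-1})-\ell_v(x^{t-2})-1\right),\\
x^t_f&=x^{t-1}_f\exp\left(\eta\left(w^t_f-y^t(f)\right)\right).
\end{align*}
The usual primal-dual iteration would project $y$ onto $[0,1]^V$, which is not a smooth operation. The loops turn the vertex constraints into equalities, and this lets us replace the projection by $\phi$.

\subsection{The Depth of the Network}

\begin{lemma}\label{lem:load}
For all $t$ and $v$ we have $\ell_v(x^t)\le8$. Consequently, $|x^t|\le16\mu$.
\end{lemma}
\begin{proof}
The initial loads are at most $2$, and we proceed by induction. Since $w^t_f-y^t(f)\le3$, a load grows by a factor of at most $e^{3\eta}<8/7$ in one layer. This settles the case $\ell_v(x^{t-1})\le7$. Otherwise the argument of $\phi$ is at least $-1+14-8-1=4$, so $y^t_v=2$. Then $y^t(f)\ge1\ge w^t_f$ for all $f\ni v$, and the load does not grow. For the second claim, the $2\mu$ vertices of a maximum matching meet every edge.
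\end{proof}

\begin{lemma}\label{lem:depth}
Let $\Lambda=32\ln\Delta+112$. For any weights and any $T\ge1$, the average $\bar x=\frac1T\sum_{t=1}^Tx^t$ satisfies
\[
\sum_{t=1}^T\inner{w^t,x^*-x^t}+T\cdot\ov(\bar x)\le\Lambda\mu .
\]
In particular, if all edge weights are $1$ and $T\ge\Lambda/\epsilon$, then $\val(\bar x)\ge(1-\epsilon)\mu$.
\end{lemma}
\begin{proof}
Let $g^t_v=\ell_v(x^t)-1$ and $\delta^t=g^t-g^{t-1}$, so that $\delta^0=0$. Let $u\in\{0,1\}^V$ indicate the vertices with $\deg_v(\bar x)>1$.

We start with the vertex neurons. Coordinatewise, $y^t=\phi(y^{t-1}+\tilde g^t)$ for $\tilde g^t=2g^{t-1}-g^{t-2}$. By \eqref{eq:phi},
\[
\inner{\tilde g^t,u-y^t}\le\inner{y^t-y^{t-1},u-y^t}=\tfrac12\|u-y^{t-1}\|^2-\tfrac12\|u-y^t\|^2-\tfrac12\|y^t-y^{t-1}\|^2 .
\]
Since $g^t-\tilde g^t=\delta^t-\delta^{t-1}$, we also have
\[
\inner{g^t-\tilde g^t,u-y^t}=\inner{\delta^t,u-y^t}-\inner{\delta^{t-1},u-y^{t-1}}+\inner{\delta^{t-1},y^t-y^{t-1}}.
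\]
Add the two displays and sum over $t$. Applying $\inner{a,b}-\frac12\|b\|^2\le\frac12\|a\|^2$ to the terms that do not telescope, we get
\begin{equation}\label{eq:dual}
\sum_{t=1}^T\inner{g^t,u-y^t}\le\tfrac12\|u\|^2+\tfrac12\sum_{t=1}^T\|\delta^t\|^2 .
\end{equation}

We turn to the edge neurons. All loads of $x^*$ are $1$, so
\[
\frac1\eta\inner{\ln x^t-\ln x^{t-1},x^*-x^t}=\inner{w^t,x^*-x^t}+\inner{y^t,g^t}.
\]
Hence, by the identity in Lemma~\ref{lem:kl},
\begin{equation}\label{eq:primal}
\sum_{t=1}^T\left(\inner{w^t,x^*-x^t}+\inner{y^t,g^t}\right)\le32\,\KL(x^*\|x^0)-32\sum_{t=1}^T\KL(x^t\|x^{t-1}).
\end{equation}
By Cauchy--Schwarz, Lemma~\ref{lem:load}, and the inequality in Lemma~\ref{lem:kl},
\[
\|\delta^t\|^2\le\sum_v\left(\ell_v(x^t)+\ell_v(x^{t-1})\right)\sum_{f\ni v}\frac{(x^t_f-x^{t-1}_f)^2}{x^t_f+x^{t-1}_f}\le64\,\KL(x^t\|x^{t-1}),
\]
where we used that each $f$ has at most two vertices. Adding \eqref{eq:dual} and \eqref{eq:primal} therefore gives
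\[
\sum_{t=1}^T\inner{w^t,x^*-x^t}+\sum_{t=1}^T\inner{g^t,u}\le32\,\KL(x^*\|x^0)+\tfrac12\|u\|^2 .
\]
The second sum is at least $T\cdot\ov(\bar x)$. Also $\frac12\|u\|^2\le|\bar x|\le16\mu$. Finally, $|E|\le2\mu\Delta$, so
\[
\KL(x^*\|x^0)=\mu(\ln\Delta-1)+\frac{|E|}{\Delta}+2\mu\le\mu(\ln\Delta+3).\qedhere
\]
\end{proof}

\subsection{The Estimation Cost of the Network}\label{sec:cost}

A {\em test} for $f\in F$ at layer $s$ is a randomized procedure that passes with probability exactly $x^s_f/(2x^{s-1}_f)$. We will estimate loads by sending tokens through successive tests.

\begin{definition}
A {\em run} of depth $t$ at a vertex $v$ is the following procedure. Probe all neighbors of $v$. Independently for each $f\ni v$, create $\mathrm{Poisson}(2^tx^0_f)$ tokens on $f$. Each token takes independent tests for $f$ at layers $1,\ldots,t$, and is discarded at its first failure. The tokens that pass all $t$ tests {\em survive}.
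\end{definition}

The number of tokens on $f$ that pass the first $s$ tests is $\mathrm{Poisson}(2^{t-s}x^s_f)$. In particular, the total number of survivors is $\mathrm{Poisson}(\ell_v(x^t))$. Many tokens take the early, cheap tests, but on average only $O(1)$ reach the last one.

Suppose that each weight $w^t_e$ can be computed deterministically with at most $b_t$ probes. For a large enough universal constant $C\ge2$, define
\begin{equation}\label{eq:cost}
q_0=\Delta,\qquad q_t=C(q_{t-1}+b_t).
\end{equation}

\begin{lemma}\label{lem:cost}
For every $t\ge0$, $v\in V$ and $f\in F$:
\begin{enumerate}
\item $y^t_v$ has a $[-2,3]$-estimator of cost at most $q_t$.
\item If $t\ge1$, there is a test for $f$ at layer $t$ of cost at most $q_t$. Conditioned on passing, its expected number of probes is at most $2q_t$.
\item A run of depth $t$ at $v$ has cost at most $q_t$.
\end{enumerate}
\end{lemma}
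\begin{proof}
The case $t=0$ is clear. For $t\ge1$ we show that all three costs are $O(q_{t-1}+b_t)$, with a constant that does not depend on $C$.

By item 3 for earlier layers and Lemmas~\ref{lem:poisson} and~\ref{lem:load}, the loads $\ell_v(x^{t-1})$ and $\ell_v(x^{t-2})$ have $I_0$-estimators of cost $O(q_{t-1})$. By Lemma~\ref{lem:lin}, the argument of $\phi$ in the definition of $y^t_v$ has an estimator of cost $O(q_{t-1})$ with values in a universal interval. Lemma~\ref{lem:nonlin}, with $\rho=\phi$ and $\theta=1$, gives item 1.

It follows that $y^t(f)$ has a $[-4,6]$-estimator of cost $O(q_{t-1})$. On this interval the function $\rho(z)=\frac12e^{\eta(1-z)}$ takes values in $[0.4,0.6]$. By Lemma~\ref{lem:nonlin}, $\rho(y^t(f))$ has a $[\frac13,\frac23]$-estimator of cost $O(q_{t-1})$. The test calls this estimator to get an output $X$, computes $w^t_f$, and passes with probability $e^{\eta(w^t_f-1)}X\le1$. Its overall probability of passing is
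\[
e^{\eta(w^t_f-1)}\cdot\tfrac12e^{\eta(1-y^t(f))}=\frac{x^t_f}{2x^{t-1}_f}.
\]
Conditioning on passing reweights the executions by $X/\E X\le2$. This proves item 2.

The initial tokens of a run of depth $t$ are distributed as the union of the initial tokens of two independent runs of depth $t-1$. So everything before the last test costs at most $2q_{t-1}$. The expected number of tokens that take the last test is $2\ell_v(x^{t-1})\le16$. Each of these tests uses fresh randomness and costs $O(q_{t-1}+b_t)$. This proves item 3.
\end{proof}

\subsection{Sampling from the Network}

An LCA must give consistent answers within a worst-case budget. We next turn runs into sparse random graphs that can be accessed in this way.

Fix $t$ and a fresh portion of the tape. Perform a run of depth $t$ at every vertex. In these runs, read the number of tokens on $f$, and all the randomness in their tests, from a part of the portion that is addressed by $f$. The two endpoints of an edge then see the same tokens with the same fates. The survivors on $E$ form a multigraph $S$ with independent multiplicities $S_e\sim\mathrm{Poisson}(x^t_e)$. We call $S$ a {\em sample of layer $t$}.

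A vertex $v$ is {\em heavy} if $\deg_v(S)>k$, or if its run makes more than $kq_t$ probes. The {\em trimmed sample} $\hat S$ is obtained from $S$ by deleting all edges at heavy vertices.

\begin{lemma}\label{lem:trim}
$\hat S$ has maximum degree at most $k$, and its edges at a given vertex can be listed with at most $2k^2q_t$ probes in the worst case. Furthermore, $\E\big[|S|-|\hat S|\big]\lesssim\epsilon\mu$.
\end{lemma}
\begin{proof}
To list the edges at $v$, execute its run with a budget of $kq_t$ probes. If $v$ is not heavy, do the same at its at most $k$ neighbors in $S$.

For the last claim fix an edge $e$ and an endpoint $v$. Apply Lemma~\ref{lem:mecke}, identifying each token on $e$ with the randomness of its tests. The expected number of survivors on $e$ that are deleted because $v$ is heavy equals $x^t_e\,p$. Here $p$ is the probability that $v$ is heavy after we add to $e$ an independent token that is conditioned to survive.

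The expected number of other survivors at $v$ is at most $8$. Under the conditioning the tests of the added token remain independent. So by Lemma~\ref{lem:cost}, the expected number of probes in the run is at most $q_t+\sum_{s\le t}2q_s\le5q_t$. Markov's inequality gives $p\le13/k$. Summing over $e$ and $v$, we get $\E[|S|-|\hat S|]\le26\epsilon|x^t|\lesssim\epsilon\mu$.
\end{proof}

We will average $N$ samples. For $j=1,\ldots,N$, the $j$'th portion of the tape chooses a layer $t_j$ and then a sample $S_j$ of that layer. The weights of layers $1,\ldots,t_j$ may depend on the first $j-1$ portions. Conditioned on those portions the weights are fixed, so the lemmas above apply. Let $m^j$ be the conditional expectation of $x^{t_j}$ given the first $j-1$ portions, and put
\[
m=\frac1N\sum_{j=1}^Nm^j,\qquad H=\sum_{j=1}^N\hat S_j,\qquad\hat x=\frac HN .
\]

\begin{lemma}\label{lem:average}
If $N\ge k^2$ then $\E\,\val(\hat x)\ge\E\,\val(m)-O(\epsilon\mu)$.
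\end{lemma}
\begin{proof}
Let $\tilde x=\frac1N\sum_jS_j$. Then $\E|\tilde x|=\E|m|\le16\mu$, and Lemma~\ref{lem:trim} gives $\E|\hat x|\ge\E|m|-O(\epsilon\mu)$. Since $\ov(\hat x)\le\ov(\tilde x)$, it remains to bound $\ov(\tilde x)$.

The variables $\deg_v(S_j)-\deg_v(m^j)$ are martingale differences. A Poisson variable of mean $\lambda\le8$ has second moment at most $9\lambda$. Hence
\[
\E\left(\deg_v(\tilde x)-\deg_v(m)\right)^2\le\frac9N\,\E\deg_v(m).
\]
For $a,b\ge0$ we have $(a-1)_+\le(b-1)_++\epsilon a+(a-b)^2/\epsilon$. This is trivial if $a\le1$, and otherwise it follows from $|a-b|\le\epsilon+(a-b)^2/\epsilon$. Summing over the vertices,
\[
\E\,\ov(\tilde x)\le\E\,\ov(m)+2\epsilon\,\E|\tilde x|+\frac{18}{\epsilon N}\E|m|\le\E\,\ov(m)+O(\epsilon\mu).\qedhere
\]
\end{proof}

\section{Probe Complexity of Approximate Matching}

We can now state our results. They hold for all $\Delta\ge2$ and $0<\epsilon\le1/2$.

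\begin{theorem}\label{thm:bip}
Bipartite graphs of maximum degree $\Delta$ have a $(1-\epsilon)$-approximate LCA for matching with probe complexity $\Delta^{O(1/\epsilon)}$.
\end{theorem}

\begin{theorem}\label{thm:gen}
Graphs of maximum degree $\Delta$ have a $(1-\epsilon)$-approximate LCA for matching with probe complexity
\[
2^{O(\epsilon^{-9}\log(1/\epsilon))}\cdot\Delta^{O(1/\epsilon)} .
\]
\end{theorem}

Querying all the edges at $O(1/\epsilon^2)$ random vertices estimates the fraction of matched vertices. After rescaling $\epsilon$, this gives the following.

\begin{corollary}
With the same bounds on the number of probes, one can estimate the size of a maximum matching in an $n$-vertex graph to within $\epsilon n$, with probability at least $0.9$.
\end{corollary}

The lower bound of~\cite{BRR} says that $\Delta^{\Omega(1/\epsilon)}$ probes are needed for both tasks, even if an additive error of $\epsilon n$ is allowed. It is proved for small $\epsilon$ and for bipartite graphs whose degree lies between $\mathrm{polylog}(n)$ and a small power of $n$. Thus the exponent of $\Delta$ in all three statements is optimal up to a universal constant. The first factor in Theorem~\ref{thm:gen} is absorbed by the second once $\log\Delta\ge\poly(1/\epsilon)$. For general graphs of smaller degree, Lemma~\ref{lem:yyi} can be the better bound.

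\subsection{Proof of Theorem \ref{thm:bip}}

We round by repeated degree splitting, a standard tool in distributed matching~\cite{HKP,Fischer}. By a {\em listing} we mean a request for all the edges at one vertex.

\begin{lemma}\label{lem:round}
Let $J$ be a bipartite multigraph whose edges have distinct identifiers, with maximum degree at most $N=2^r\le2k^2$. There is an LCA that makes $2^{O(\log^2k)}$ listings in $J$ and describes a matching of expected size at least $(1-O(\epsilon))|J|/N$.
\end{lemma}
\begin{proof}
We describe a step that halves the degree bound. Each vertex pairs up its edges in the order of their identifiers, leaving at most one unpaired. Following the pairs decomposes the edges into open and closed trails. The closed trails have even length, as $J$ is bipartite.

Delete each edge independently with probability $\epsilon^2$. Then delete every remaining piece of a trail that has more than $k^3$ edges. A given edge is deleted with probability at most $\epsilon^2+2(1-\epsilon^2)^{\lfloor k^3/2\rfloor}\lesssim\epsilon^2$. In each remaining piece keep one of the two classes of alternate edges, chosen by a random bit that is addressed by the smallest identifier in the piece.

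At most one edge of each pair is kept, so the degree bound is halved. Each edge is kept with probability at least $\frac12(1-O(\epsilon^2))$. A listing in the new graph takes $O(Nk^3)$ listings in the old one. After $r=O(\log k)$ independent steps we are left with the required matching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bip}]
Let all edge weights be $1$, so that $b_t=0$, and let $T=\lceil\Lambda/\epsilon\rceil$. By \eqref{eq:cost},
\[
q_T=C^T\Delta=\Delta^{O(1/\epsilon)}.
\]
Let $N$ be a power of two in $[k^2,2k^2]$, and choose each $t_j$ uniformly from $\{1,\ldots,T\}$. Then $m=\bar x$, and Lemmas~\ref{lem:depth} and~\ref{lem:average} give $\E\,\val(\hat x)\ge(1-O(\epsilon))\mu$.

Let each vertex $v$ mark its last $(\deg_v(H)-N)_+$ edges in $H$, and let $J$ consist of the edges that neither endpoint marks. Then $J$ has maximum degree at most $N$, and $|J|\ge N\val(\hat x)$. By Lemma~\ref{lem:trim}, a listing in $J$ takes $\poly(k)\,q_T$ probes. Now apply Lemma~\ref{lem:round} with a fresh portion of the tape. The probe complexity is $2^{O(\log^2k)}q_T=\Delta^{O(1/\epsilon)}$.
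\end{proof}

\section{Proof of Theorem \ref{thm:gen}}

In a general graph, $H$ may fail to contain a large matching because $\hat x$ puts too much mass inside small odd sets. We will prevent this by charging a price for such sets. Lemma~\ref{lem:depth} holds for arbitrary weights, so changing prices does not slow the network down. Each change does multiply the cost by a large function of $\epsilon$, and so the number of changes must be independent of $\Delta$. For this reason we price only sets that are connected by the samples drawn so far.

\subsection{Pricing Small Sets}

Set
\[
N=k^8,\qquad\alpha=\frac{\epsilon^5}{2},\qquad h=(Nk)^{2k},\qquad L=\left\lceil\frac{\Lambda}{\epsilon N}\right\rceil,\qquad T=NL .
\]
Divide the layers $1,\ldots,T$ into $N$ consecutive {\em phases} of $L$ layers each. Choose $t_j$ uniformly from phase $j$. The weights of phase $j$ will be determined by the first $j-1$ samples, so $m^j$ is the average of $x^t$ over that phase.

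Let $H_j=\hat S_1+\cdots+\hat S_j$. Let $\cb_j$ be the family of sets $B$ with $2\le|B|\le k$ that induce a connected subgraph of $H_j$. Then $\emptyset=\cb_0\subset\cb_1\subset\cdots\subset\cb_N$. The {\em birth time} $\beta(B)$ is the first $j$ with $B\in\cb_j$.

The degrees in $H=H_N$ are at most $Nk$. A set in $\cb_N$ that contains $v$ is the vertex set of a walk of length $2k$ from $v$, so there are at most $h$ such sets. Every set in $\cb_N$ contains an edge, and hence a vertex of the fixed maximum matching. Thus
\begin{equation}\label{eq:count}
|\cb_N|\le2\mu h .
\end{equation}

The {\em excess} of $B$ in phase $i$ is $a^i_B=\hat S_i(B)-\half{B}$. Note that $\hat S_i(B)\le k^2$ and $|a^i_B|\le k^2$. The {\em price} of $B\in\cb_j$ after phase $j$ is
\[
z^j_B=\frac1h\prod_{i=\beta(B)+1}^{j}\left(1+\alpha a^i_B\right)>0 .
\]
All layers of phase $j$ use the edge weights
\[
w^{(j)}_e=1-\sum_{B\in\cb_{j-1}:\,e\subset B}z^{j-1}_B .
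\]

\begin{lemma}\label{lem:gencost}
With these weights we can take $q_T\le2^{O(k^9\log k)}\Delta^{O(k)}$.
\end{lemma}
\begin{proof}
Every set that contributes to $w^{(j)}_e$ lies within distance $k-1$, in $H_{j-1}$, of a fixed endpoint of $e$. This ball has at most $h$ vertices. Listing $\hat S_1,\ldots,\hat S_{j-1}$ at all of them determines the sets, their birth times and their prices. By Lemma~\ref{lem:trim} we can therefore take $b_t=2k^2Nh\cdot q_{(j-1)L}$ throughout phase $j$.

By \eqref{eq:cost}, the first layer of a phase multiplies $q_t$ by $k^{O(k)}$. In the other layers of the phase $q_{t-1}\ge b_t$, so $q_t\le2Cq_{t-1}$. Hence $q_T\le\Delta\,(2C)^Tk^{O(kN)}$. Finally, $T\le\Lambda/\epsilon+N$.
\end{proof}

Call $B\in\cb_N$ {\em violated} if $\sum_{i=\beta(B)+1}^ja^i_B\ge\epsilon N$ for some $j\le N$. The next lemma shows that the prices cost little in value, and that violations are rare.

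\begin{lemma}\label{lem:prices}
We have $\E\,\val(m)\ge(1-2\epsilon)\mu$, and the expected number of violated sets is at most $\epsilon^3\mu$.
\end{lemma}
\begin{proof}
Let $\Phi_j=\sum_{B\in\cb_j}z^j_B$. Each set is born with price $1/h$, so by \eqref{eq:count},
\[
\Phi_j\le2\mu+\alpha\sum_{i=1}^j\sum_{B\in\cb_{i-1}}z^{i-1}_Ba^i_B .
\]
Condition on the first $i-1$ portions of the tape. Trimming only deletes edges, so the conditional mean of $\hat S_i(B)$ is at most $m^i(B)$. Also $x^*(B)\le\half{B}$. The conditional mean of the inner sum is therefore at most
\[
\sum_{B\in\cb_{i-1}}z^{i-1}_B\left(m^i(B)-x^*(B)\right)=\inner{w^{(i)},x^*-m^i}+|m^i|-\mu .
\]
For every outcome of the tape, Lemma~\ref{lem:depth} applies to the first $jL$ layers. After dividing by $L$ it reads
\[
\sum_{i=1}^j\inner{w^{(i)},x^*-m^i}+j\cdot\ov\Big(\frac1j\sum_{i=1}^jm^i\Big)\le\frac{\Lambda\mu}{L}\le\epsilon N\mu .
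\]
Combining the three displays,
\begin{equation}\label{eq:potential}
\E\Phi_j\le2\mu+\alpha\left(\epsilon N\mu+j\,\E\,\val\Big(\frac1j\sum_{i=1}^jm^i\Big)-j\mu\right).
\end{equation}
Take $j=N$. As $\Phi_N\ge0$ and $2/(\alpha N)=4\epsilon^3\le\epsilon$, we get the first claim.

By Lemma~\ref{lem:load}, the value in \eqref{eq:potential} is at most $16\mu$. So $\E\Phi_j\le2\mu+16\alpha N\mu\le N\mu$ for all $j$. Suppose that $B$ is violated, and that $j$ witnesses this. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$,
\[
z^j_B\ge\frac1h\exp\left(\alpha\epsilon N-\alpha^2k^4N\right)=\frac{e^{k^2/4}}{h}.
\]
The number of violated sets is thus at most $he^{-k^2/4}\sum_{j=1}^N\Phi_j$. Its expectation is at most $k^{18k+16}e^{-k^2/4}\mu$, which is at most $\epsilon^3\mu$ for large $k$.
\end{proof}

\subsection{Extracting a Matching}

A set is not charged before it is born. The following lemma shows that the prices of its components cover that period.

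\begin{lemma}\label{lem:merge}
If $B\in\cb_j$ and no subset of $B$, including $B$ itself, is violated, then
\[
H_j(B)\le j\half{B}+2\epsilon N(|B|-1).
\]
In particular, for $j=N$ we have $\hat x(B)\le(1+4\epsilon)\half{B}$.
\end{lemma}
\begin{proof}
The inequality is trivially true for singletons, and we use induction on $|B|$. Let $\beta=\beta(B)$. In $H_{\beta-1}$, the set $B$ induces $r\ge2$ components $B_1,\ldots,B_r$. Each of them is a singleton or belongs to $\cb_{\beta-1}$. Since $\sum_i\half{B_i}\le\half{B}$, the induction hypothesis gives
\[
H_{\beta-1}(B)=\sum_{i=1}^rH_{\beta-1}(B_i)\le(\beta-1)\half{B}+2\epsilon N(|B|-2).
\]
Phase $\beta$ adds at most $k^2\le\epsilon N$ edges inside $B$. As $B$ is not violated, phases $\beta+1,\ldots,j$ add at most $(j-\beta)\half{B}+\epsilon N$. This proves the inequality. The last claim follows from $|B|-1\le2\half{B}$.
\end{proof}

\begin{lemma}\label{lem:sparsifier}
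$\E\mu(H)\ge(1-O(\epsilon))\mu$.
\end{lemma}
\begin{proof}
Let $U$ be the set that Lemma~\ref{lem:tb} provides for $H$. Each edge of $H$ meets $U$ or lies inside a component $B$ of $H-U$. Hence
\[
|\hat x|\le|U|+\sum_{v\in U}(\deg_v(\hat x)-1)_++\sum_B\hat x(B).
\]
Singleton components contribute nothing. The others are of three kinds.
\begin{enumerate}
\item If $|B|>k$, then $|B|/2\le(1+\epsilon)\half{B}$, so $\hat x(B)\le(1+\epsilon)\half{B}+\sum_{v\in B}(\deg_v(\hat x)-1)_+$.
\item If $|B|\le k$ and $B$ has no violated subset, then $\hat x(B)\le(1+4\epsilon)\half{B}$ by Lemma~\ref{lem:merge}.
\item If $|B|\le k$ and $B$ has a violated subset, we use $\hat x(B)\le k^2$. The components are disjoint, so the number of such $B$ is at most the number $R$ of violated sets.
\end{enumerate}
Summing, we obtain $\val(\hat x)\le(1+4\epsilon)\mu(H)+k^2R$. By Lemmas~\ref{lem:average} and~\ref{lem:prices}, $\E\,\val(\hat x)\ge(1-O(\epsilon))\mu$ and $k^2\,\E R\le\epsilon\mu$.
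\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
The simple graph underlying $H$ is a subgraph of $G$ of maximum degree at most $k^9$. Run the LCA of Lemma~\ref{lem:yyi} on it, with a fresh portion of the tape, and answer no on edges outside $H$. By Lemma~\ref{lem:sparsifier}, the resulting matching has expected size at least $(1-O(\epsilon))\mu$. A query makes $k^{O(k^2)}$ probes to $H$. By Lemma~\ref{lem:trim}, each of them is answered with at most $2k^2Nq_T$ probes to $G$. Lemma~\ref{lem:gencost} completes the proof.
\end{proof}

\section{Future Work}

The main remaining question is whether the factor $2^{\poly(1/\epsilon)}$ in Theorem~\ref{thm:gen} can be removed. It is already interesting for $\Delta=3$, where we obtain $2^{O(1/\epsilon)}$ probes only for bipartite graphs. The universal constant in our exponent is very large, and we have not tried to reduce it. We also leave open the extension to arbitrary edge weights.

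Lemma~\ref{lem:cost} uses little about matchings. It needs smooth activations, bounded loads, and variables that grow by a bounded factor in each layer. It would be interesting to know which other linear programs are solved by such networks in logarithmic depth. Fractional set cover is a natural candidate, where a network of this kind would be a route to an LCA whose probe complexity is polynomial in the degrees.

\end{document}
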